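# SMOOTHNESS FORCED BY LIPSCHITZ STABILITY OF THE CHARNES–COOPER SCALARIZATION UNDER LINEAR PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent optimality conditions for non-smooth semivectorial bilevel programs use the Lipschitz continuity of the Charnes–Cooper value function, obtained by assuming the Aubin property of the scalarized feasible map. We show how little non-smoothness these properties tolerate when the leader sets a separate linear price in each locally Lipschitz lower-level objective. At an interior efficient point that is not sharp, the Aubin property forces strict differentiability of the objectives weighted by some multiplier. For Clarke regular objectives, the Aubin property with constant $\tau\ge1$ forces every objective weighted by a multiplier to be $C^{1,1/\tau}$ near the point. This exponent is optimal for every $\tau>1$. We also treat full-dimensional supercoercive problems with at least two variables and two objectives. Their value function is Lipschitz near all efficient points exactly when the follower is unconstrained and each objective is strongly convex with quasiconformal gradient on every ball.

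**Keywords.** Aubin property; Charnes–Cooper scalarization; Optimal value function; Quasiconformal gradient; Semivectorial bilevel programming.

## 1. INTRODUCTION

We consider the semivectorial bilevel program of Bonnel and Morgan [1],

$$\min_{x,y}F(x,y)\quad\text{s.t. } x\in X,\ y\in\Phi(x), \tag{SVBOP}$$

where $x=(x_1,\dots,x_s)\in(\mathbb R^m)^s$, $s\ge2$, and $\Phi(x)$ is the efficient set of

$$\min_{y\in Y}\ (f_1(x,y),\dots,f_s(x,y)),\qquad f_k(x,y)=h_k(y)-\langle x_k,y\rangle. \tag{P[x]}$$

The set $Y\subseteq\mathbb R^m$ is nonempty and closed, and the functions $h_k:\mathbb R^m\to\mathbb R$ are locally Lipschitz. The vectors $x_k$ can be read as prices set by the leader, or as the tilt perturbations of sensitivity analysis.

Semivectorial programs are usually reformulated by weighted sums [2, 3]. The Charnes–Cooper scalarization [4, 5] uses instead

$$\Xi(x,y)=\{w\in Y: f_k(x,w)\le f_k(x,y),\ k=1,\dots,s\},\qquad \upsilon(x,y)=\inf_{w\in\Xi(x,y)}\sum_{k=1}^sf_k(x,w).$$

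El-Yahyaoui and Lafhim [6] derived optimality conditions from it for smooth data. El-Yahyaoui, El Idrissi, Kalmoun and Lafhim [7] extended them to Lipschitz data with general dependence on $x$. Their argument needs $\upsilon$ to be Lipschitz near the solution, and they ensure this by assuming that $\Xi$ has the Aubin property.

The strength of this assumption is noted in [7, Remark 4.1]. It is not easy to assess, since even for smooth data the constraints defining $\Xi$ violate the Mangasarian–Fromovitz condition at every interior efficient point. We obtain three results on its scope for (P[x]).

- *The hypothesis forces smoothness.* Suppose that $\Xi$ has the Aubin property with constant $\tau\ge1$ at one interior efficient point that is not sharp. Then the objectives weighted by some multiplier are strictly differentiable there. If the data are Clarke regular, every objective weighted by a multiplier is $C^{1,1/\tau}$ on a whole neighborhood (Theorem 4.1). For $\tau>1$, the exponent cannot be increased (Example 4.1).
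- *A different hypothesis does not help.* For convex data, at an interior efficient point that is improper in the sense of Kuhn and Tucker, Lipschitz continuity of $\upsilon$ alone forces the objectives weighted by a multiplier to be $C^{1,\alpha}$ for some $\alpha>0$ (Theorem 4.2). Such points cannot be reached by positive weighted sums.
- *The admissible data can be identified.* Let $m\ge2$, let $Y$ affinely span $\mathbb R^m$, and let the $h_k$ be supercoercive on $Y$. Then either property holds at all efficient points if and only if $Y=\mathbb R^m$ and each $h_k$ is strongly convex with quasiconformal gradient on every ball (Theorem 5.1). Convexity is a conclusion here, not an assumption.

The results of [6, 7] give sufficient conditions, and we know of no earlier necessary smoothness condition for either property. Some richness of the parametrization is needed for such a condition, since fully linear problems have feasible maps that are Lipschitz on their domains. Our results do not contradict [7]; they delimit the problems to which its method applies.

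Lipschitz stability is known to force structure in other settings, notably in the theorems of Walkup and Wets [8] and of Dontchev and Rockafellar [9]. Other regularity assumptions of scalar bilevel programming are examined in [10, 11]. We borrow two ideas from analysis. Forzani and Maldonado [12] derive Hölder continuity of the gradient of a convex function from a differential inequality along chords, and Lemma 4.2 adapts this to nonconvex Lipschitz functions. Convex functions with quasiconformal gradient were characterized by Kovalev and Maldonado [13], and Lemma 5.1 is a local variant of their theorem.

Section 2 collects the tools. Section 3 converts both stability properties into an inequality along chords. Sections 4 and 5 treat one efficient point and all efficient points, respectively, and Section 6 concludes.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $B_\rho$ for the open ball of radius $\rho$ about $0$, $\iota_Y$ for the indicator function of $Y$, and $\Delta$ for the unit simplex of $\mathbb R^s$. For $\lambda\in\Delta$, put $h_\lambda=\sum_k\lambda_kh_k$, and use the subscript $\lambda$ in the same way for other indexed quantities. Put

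$$h_0=\sum_kh_k,\qquad f_0=\sum_kf_k,\qquad \Omega=(\mathbb R^m)^s\times Y,\qquad \psi=f_0-\upsilon .$$

On $\Omega$, the gap $\psi$ is nonnegative and vanishes exactly on $\operatorname{gph}\Phi$. Let $S(x,y)$ be the solution set of the problem defining $\upsilon(x,y)$. On $\operatorname{gph}\Phi$ we have $y\in S(x,y)=\Xi(x,y)$.

For a locally Lipschitz function $g$, we denote the Fréchet, limiting and Clarke subdifferentials by $\widehat\partial g$, $\partial g$ and $\partial_Cg$, and the Clarke directional derivative by $g^\circ$. The function is *Clarke regular* at $y$ if $g'(y;\cdot)$ exists and equals $g^\circ(y;\cdot)$. Convex functions and finite maxima of $C^1$ functions are examples. We use the following facts from [14, Chapters 9 and 10].

- The set $\partial_Cg(y)$ is the convex hull of the limits of gradients at nearby points, and its largest norm is the Lipschitz modulus $\operatorname{lip}g(y)$. It is a singleton exactly when $g$ is strictly differentiable at $y$. Strict differentiability on an open set means that $g$ is $C^1$ there.
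- Every limiting subgradient of $t\mapsto g(y+tu)$ equals $\langle\xi,u\rangle$ for some $\xi\in\partial g(y+tu)$.
- Every element of $\partial(\max_kh_k)(w)$ belongs to $\partial h_\lambda(w)$ for some $\lambda\in\Delta$ supported on the indices attaining the maximum.

**Definition 2.1.** Let $\bar y\in\Phi(\bar x)$.

(1) The point $\bar y$ is *sharp* if there is $c>0$ such that
$$\max_k\big(f_k(\bar x,w)-f_k(\bar x,\bar y)\big)\ge c|w-\bar y|\quad\text{for all } w\in Y \text{ near }\bar y.$$

(2) If $\bar y\in\operatorname{int}Y$, its *multipliers* are the $\lambda\in\Delta$ with $\bar x_\lambda\in\partial h_\lambda(\bar y)$. At least one exists, by the last fact above.

(3) If $\bar y\in\operatorname{int}Y$ and the data are convex, $\bar y$ is *improper* if some $u$ satisfies $h_k'(\bar y;u)\le\langle\bar x_k,u\rangle$ for all $k$, with at least one strict inequality.

The map $\Xi$ has the *Aubin property with constant $\tau$* at $(\bar x,\bar y,\bar w)\in\operatorname{gph}\Xi$ if there are neighborhoods $U$ of $(\bar x,\bar y)$ and $V$ of $\bar w$ such that

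$$d(w,\Xi(x',y'))\le\tau\big(\max_k|x_k-x_k'|+|y-y'|\big)$$

for all $(x,y),(x',y')\in U$ and $w\in\Xi(x,y)\cap V$. This property implies that

$$\max\Big\{\sum_k|x_k^*|,\ |y^*|\Big\}\le\tau|w^*| \tag{2.1}$$

for every Fréchet normal $(x^*,y^*,w^*)$ to $\operatorname{gph}\Xi$ at nearby points. Conversely, (2.1) at all nearby points implies the Aubin property with every constant larger than $\tau$ [15, Theorems 1.43 and 4.7].

## 3. CHORD INEQUALITIES FOR THE CHARNES–COOPER SCALARIZATION

Given a reference point $(\bar x,\bar y)$, translate the variables and replace $h_k$ by $h_k(\bar y+\cdot)-h_k(\bar y)-\langle\bar x_k,\cdot\rangle$. This translates $\Xi$ and changes $\upsilon$ by an affine function of $x$. In the lemmas and proofs of Sections 3 and 4, we may therefore assume that

$$\bar x=0,\qquad\bar y=0,\qquad h_k(0)=0 .$$

For $y\ne w$, $\lambda\in\Delta$ and $\xi\in\mathbb R^m$, set

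$$r=|w-y|,\qquad u=\frac{w-y}{r},\qquad\sigma_k=\frac{h_k(w)-h_k(y)}{r},\qquad a=\langle\xi,u\rangle-\sigma_\lambda .$$

The superscript $\perp$ denotes the component orthogonal to $u$.

**Definition 3.1.** The quadruple $(y,w,\lambda,\xi)$ is *$\varepsilon$-critical* if $|y|,|w|,|\xi|<\varepsilon$, $\sigma_k<\varepsilon$ for all $k$, and $\sigma_k>-\varepsilon$ for $k\in\operatorname{supp}\lambda$.

Let $D$ be a nonempty relatively open subset of the unit sphere. The *chord inequality holds on $D$ with constant $\tau\ge1$* if, for some $\varepsilon>0$,

$$\max\{r,\ |\eta-\xi+au|\}\le\tau|a| \tag{3.1}$$

whenever $(y,w,\lambda,\xi)$ is $\varepsilon$-critical, $u\in D$, $\xi\in\partial h_\lambda(w)$ and $\eta\in\partial_Ch_\lambda(y)$.

For an $\varepsilon$-critical quadruple we have $|a|<2\varepsilon$. To each $p\perp u$ we associate the prices

$$x_k=p+t_ku,\qquad t_k=\begin{cases}\sigma_k,&k\in\operatorname{supp}\lambda,\\ \max\{\sigma_k,0\},&\text{otherwise.}\end{cases} \tag{3.2}$$

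Then $|t_k|<\varepsilon$ and, provided that $w\in Y$,

$$w\in\Xi(x,y),\qquad f_\lambda(x,w)=f_\lambda(x,y),\qquad\xi-x_\lambda=\xi^\perp-p+au. \tag{3.3}$$

**Lemma 3.1.** *Let $0\in\operatorname{int}Y$, and let $\Xi$ have the Aubin property with constant $\tau\ge1$ at $(0,0,0)$. Then the chord inequality holds on the whole sphere with constant $\tau$.*

*Proof.* Take $\varepsilon$ small. Suppose first that $\xi\in\widehat\partial h_\lambda(w)$ and $\eta=\nabla h_\lambda(y)$. Use (3.2) with $p=\xi^\perp$, so that $|x_k|<2\varepsilon$ and $x_\lambda=\xi-au$. The function

$$(x',y',w')\mapsto f_\lambda(x',w')-f_\lambda(x',y')$$

is nonpositive on $\operatorname{gph}\Xi$ and vanishes at $(x,y,w)$. Hence its Fréchet subgradient

$$\big((-\lambda_kru)_k,\ x_\lambda-\eta,\ \xi-x_\lambda\big) \tag{3.4}$$

is a Fréchet normal to the graph, and (2.1) gives (3.1).

For fixed $\lambda$, being $\varepsilon$-critical is an open condition. We can therefore pass to limits in $(w,\xi)$ and in $(y,\eta)$, and then take convex combinations in $\eta$. □

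**Lemma 3.2.** *Let $Y=\mathbb R^m$, let the $h_k$ be $C^1$, and let $\tau\ge1$. Suppose that*

$$\max\{r,\ |\nabla h_\lambda(y)-x_\lambda|\}\le\tau|\nabla h_\lambda(w)-x_\lambda|$$

*for all $(x,y,w)\in\operatorname{gph}\Xi$ with $w\ne y$ near a given point of the graph, and all $\lambda\in\Delta$ supported on $\{k:f_k(x,w)=f_k(x,y)\}$. Then $\Xi$ has the Aubin property at that point with every constant larger than $\tau$.*

*Proof.* If $w\ne y$, the constraints defining the graph have linearly independent gradients with respect to $x$. The normals are then the nonnegative multiples of the vectors (3.4), so they satisfy (2.1). The graph contains the subspace $\{w=y\}$. At points of this subspace, every Fréchet normal has $x^*=0$ and $y^*=-w^*$, so (2.1) holds again. □

For convex data, Lipschitz continuity of the value function is enough to give (3.1).

**Lemma 3.3.** *Let $Y$ be convex, let the $h_k$ be convex on $Y$, and let $\upsilon|_\Omega$ be Lipschitz near $(0,0)$. Let $\bar u$ be a unit vector with $h_0^\circ(0;\bar u)<0$. Then there are $\varepsilon>0$ and $\tau\ge1$ such that (3.1) holds for all $\varepsilon$-critical quadruples with*

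$$y\in\operatorname{int}Y,\quad w\in Y,\quad|u-\bar u|<\varepsilon,\quad\xi\in\partial(h_\lambda+\iota_Y)(w),$$

*and all $\eta\in\partial_Ch_\lambda(y)$.*

*Proof.* Let $L$ be a local Lipschitz constant of $h_0$, $\upsilon|_\Omega$ and $\psi|_\Omega$. As in Lemma 3.1, it suffices to treat $\eta=\nabla h_\lambda(y)$.

Let $\zeta$ be a limit of gradients of $h_0$ at points of $\operatorname{int}Y$ tending to $w$. Then $\zeta\in\partial(h_0+\iota_Y)(w)\cap\partial_Ch_0(w)$ and $|\zeta|\le L$. By upper semicontinuity of $h_0^\circ$, there is $c>0$ such that $\langle\zeta,u\rangle\le-2c$ whenever $\varepsilon$ is small. Require also that $2s\varepsilon\le c$. Then

$$b:=\sum_kt_k-\langle\zeta,u\rangle\ge c .$$

Convexity gives $a\ge0$. We first exclude $a=0$. In that case, (3.2) with $p=\xi^\perp$ gives $x_\lambda=\xi$. Thus $w$, and hence $y$, minimizes $f_\lambda(x,\cdot)$ on $Y$. Moreover,

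$$\psi(x,y)\ge f_0(x,y)-f_0(x,w)\ge br>0 .$$

Let $z^*$ be a subgradient of $f_0(x,\cdot)$ at $y$, and put $x_k^\rho=x_k+\rho z^*/(1+s\rho)$ for $\rho>0$. Then $y$ minimizes the positively weighted sum $(f_\lambda+\rho f_0)(x^\rho,\cdot)$ on $Y$, so $\psi(x^\rho,y)=0$. Letting $\rho\downarrow0$ contradicts the continuity of $\psi$.

Thus $a>0$. Use (3.2) with

$$\delta=\frac ba\ge\frac{c}{2\varepsilon}\ge s,\qquad p=\frac{\zeta^\perp+\delta\xi^\perp}{s+\delta},$$

and put $d=\xi-x_\lambda$. These prices are $O(\varepsilon)$, and (3.3) gives

$$\zeta-\sum_kx_k=-\delta d,\qquad\langle d,u\rangle=a,\qquad|d-au|\le\frac{L+c}{\delta}\le\frac{L+c}{c}\,a. \tag{3.5}$$

For $z\in Y$, the subgradient inequalities at $w$ read

$$f_\lambda(x,z)\ge f_\lambda(x,y)+\langle d,z-w\rangle,\qquad f_0(x,z)\ge f_0(x,w)-\delta\langle d,z-w\rangle. \tag{3.6}$$

It follows that $\upsilon(x,y)=f_0(x,w)$ and

$$\upsilon(x,y')\ge\upsilon(x,y)-\delta\big(f_\lambda(x,y')-f_\lambda(x,y)\big)\quad\text{for } y'\in Y.$$

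Hence $|\eta-x_\lambda|\le L/\delta\le La/c$. Together with (3.5), this bounds $|\eta-\xi+au|$ by a fixed multiple of $a$.

To bound $r$, put $x_k'=x_k-d$. If $z\in\Xi(x',y)$, the first inequality in (3.6) yields $\langle d,z-w\rangle\le-ar/2$. The second then gives

$$f_0(x',y)-f_0(x',z)\le\psi(x,y)+(\delta-s)\langle d,z-w\rangle-sar\le\psi(x,y)-\tfrac12br .$$

Therefore $cr/2\le\psi(x,y)-\psi(x',y)\le L|d|$, and (3.5) completes the proof. □

## 4. SMOOTHNESS AT A SINGLE EFFICIENT POINT

We extract regularity from the chord inequality in three steps. The first passes from a weighted sum to its individual terms.

**Lemma 4.1.** *Let the chord inequality hold on $D$. Suppose that $(0,v_j,\lambda^j,\xi_j)$ is $\varepsilon_j$-critical, where $\varepsilon_j\to0$, $\lambda^j\to\lambda$, $v_j/|v_j|\in D$ and $\xi_j\in\partial h_{\lambda^j}(v_j)$. Then $\operatorname{lip}h_\lambda(0)=0$, and $h_k$ is strictly differentiable at $0$ for each $k\in\operatorname{supp}\lambda$.*

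*Proof.* By (3.1), $\operatorname{lip}h_{\lambda^j}(0)\le(3+2\tau)\varepsilon_j$ for large $j$. Hence $\operatorname{lip}h_\lambda(0)=0$.

Fix $k\in\operatorname{supp}\lambda$ and put $\lambda(t)=(1-t)\lambda+te_k$. Choose $t_0>0$ so small that, for $|t|\le t_0$, the vector $\lambda(t)$ lies in $\Delta$ with the same support as $\lambda$, and $h_{\lambda(t)}$ has Lipschitz constant less than $\varepsilon$ on a common neighborhood of $0$.

For large $j$, we have $\operatorname{supp}\lambda\subseteq\operatorname{supp}\lambda^j$. By Rademacher's theorem, we can move $v_j$ slightly to a point $z_j$ at which all objectives are differentiable, so that $z_j\to0$ and

$$(0,z_j,\lambda(t),\nabla h_{\lambda(t)}(z_j))$$

is $\varepsilon$-critical, with direction in $D$, for all $|t|\le t_0$.

The corresponding number $a_j(t)$ is affine in $t$, and by (3.1) it has no zero in $[-t_0,t_0]$. Thus $|a_j(t_0)|\le2|a_j(0)|$. The right-hand side tends to zero because $\operatorname{lip}h_\lambda(0)=0$. By (3.1) again,

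$$\operatorname{diam}\partial_Ch_{\lambda(t_0)}(0)\le2\tau|a_j(t_0)|\to0 .$$

So $h_{\lambda(t_0)}$ is strictly differentiable at $0$, and so is

$$h_k=\big(h_{\lambda(t_0)}-(1-t_0)h_\lambda\big)/t_0. \tag{4.1}$$

□

**Lemma 4.2.** *Let $g$ be Lipschitz on $B_\rho$, let $D$ be as in Definition 3.1, and let $\tau\ge1$. Suppose that (3.1) holds, with $a=\langle\xi,u\rangle-(g(w)-g(y))/r$, for all distinct $y,w\in B_\rho$ with $u\in D$, all $\xi\in\partial g(w)$ and all $\eta\in\partial_Cg(y)$. Then $g$ is $C^{1,1/\tau}$ near $0$.*

*Proof.* Fix $y\in B_\rho$, $u\in D$ and $\eta\in\partial_Cg(y)$. For $t>0$ with $y+tu\in B_\rho$, define

$$q(t)=\frac{g(y+tu)-g(y)}{t}-\langle\eta,u\rangle .$$

This function is bounded and locally Lipschitz. If $q^*\in\widehat\partial q(t)$, then $tq^*+q(t)+\langle\eta,u\rangle$ is a Fréchet subgradient of $t\mapsto g(y+tu)$. It therefore equals $\langle\xi,u\rangle$ for some $\xi\in\partial g(y+tu)$. For this $\xi$, we have $a=tq^*$ and $\langle\eta-\xi+au,u\rangle=-q(t)$. Hence

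$$\max\{t,|q(t)|\}\le\tau t|q^*|\quad\text{for all }q^*\in\widehat\partial q(t). \tag{4.2}$$

In particular, $q$ has no local minimizer, so it is monotone on some interval $(0,T)$. By (4.2),

$$\int_0^T\frac{|q(t)|}{t}\,dt\le\tau\int_0^T|q'(t)|\,dt<\infty .$$

Thus $q(0+)=0$. This says that $g'(y;u)=\langle\eta,u\rangle$ for every $\eta\in\partial_Cg(y)$ and $u\in D$. Since $D$ spans $\mathbb R^m$, the set $\partial_Cg(y)$ is a singleton. Therefore $g\in C^1(B_\rho)$.

Now $q'$ is continuous and never zero, so $q$ and $q'$ have the same constant sign. By (4.2), $t^{-1/\tau}|q(t)|$ is nondecreasing. Comparison with $t=\rho/2$ gives a constant $C$ such that

$$|g(y+tu)-g(y)-t\langle\nabla g(y),u\rangle|\le Ct^{1+1/\tau} \tag{4.3}$$

for $y\in B_{\rho/2}$, $u\in D$ and $0<t\le\rho/2$.

Choose $z_0$ such that $z_0+B_2$ lies in the open cone generated by $D$. Let $y,y'$ be near $0$, with $\ell=|y-y'|>0$. Estimate (4.3) applies from both $y$ and $y'$ to every point of $y+\ell z_0+B_\ell$. So the two affine Taylor polynomials differ by $O(\ell^{1+1/\tau})$ on a ball of radius $\ell$. Their gradients therefore differ by $O(\ell^{1/\tau})$. □

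**Lemma 4.3.** *Let the $h_k$ be Clarke regular at $0$, and let the chord inequality hold on $D$ with constant $\tau$. Suppose that some $\bar u\in D$ satisfies $h_k'(0;\bar u)\le0$ for all $k$. If $\lambda\in\Delta$ and $0\in\partial h_\lambda(0)$, then $h_k$ is $C^{1,1/\tau}$ near $0$ for each $k\in\operatorname{supp}\lambda$.*

*Proof.* Regularity gives $h_\lambda'(0;\cdot)\ge0$. Hence $h_k'(0;\bar u)=0$ on $\operatorname{supp}\lambda$, and $t\bar u$ minimizes $h_\lambda$ over the closure of $B_{2t}$ up to an error $o(t)$. Ekeland's principle provides $v_t=t\bar u+o(t)$ and $\xi_t\in\partial h_\lambda(v_t)$ with $\xi_t\to0$. The slopes of the chords from $0$ to $v_t$ tend to $h_k'(0;\bar u)$, so Lemma 4.1 applies.

Now let $y,w\to0$ and $u\to\bar u$. Regularity gives $\limsup\sigma_k\le0$ for every $k$, and strict differentiability gives $\sigma_k\to0$ on $\operatorname{supp}\lambda$. The functions $h_\lambda$ and $h_{\lambda(t_0)}$ from the proof of Lemma 4.1 have Lipschitz constants less than $\varepsilon$ near $0$. Both therefore satisfy the assumptions of Lemma 4.2, on a small ball and for directions near $\bar u$. The conclusion follows from (4.1). □

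**Theorem 4.1.** *Let $\bar y\in\Phi(\bar x)\cap\operatorname{int}Y$ be not sharp. Assume that $\Xi$ has the Aubin property with constant $\tau\ge1$ at $(\bar x,\bar y,\bar y)$.*

*(a) There is a multiplier $\lambda$ such that $h_k$ is strictly differentiable at $\bar y$ whenever $\lambda_k>0$.*

*(b) If all objectives are Clarke regular at $\bar y$, then, for every multiplier $\lambda$ and every $k$ with $\lambda_k>0$, the function $h_k$ is $C^{1,1/\tau}$ on a neighborhood of $\bar y$.*

*Proof.* By Lemma 3.1, the chord inequality holds on the whole sphere. Put $\theta=\max_kh_k$, which is nonnegative on $Y$ by efficiency. Since $0$ is not sharp, there are nonzero $w_j\to0$ with $\theta(w_j)\le j^{-2}|w_j|$.

Ekeland's principle gives $v_j$ and $\xi_j\in\partial\theta(v_j)$ with

$$|v_j-w_j|\le|w_j|/j,\qquad\theta(v_j)\le\theta(w_j),\qquad|\xi_j|\le1/j .$$

We have $\xi_j\in\partial h_{\lambda^j}(v_j)$ for some $\lambda^j\in\Delta$ supported on the maximizing indices. Since $\theta(v_j)/|v_j|\to0$, Lemma 4.1 applies to a subsequence along which $\lambda^j$ converges. The limit is a multiplier, which proves (a).

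Under regularity, any cluster point $\bar u$ of $w_j/|w_j|$ satisfies $h_k'(0;\bar u)\le0$ for all $k$. Lemma 4.3 gives (b). □

**Theorem 4.2.** *Let $Y$ be convex, let the $h_k$ be convex on $Y$, and let $\bar y\in\Phi(\bar x)\cap\operatorname{int}Y$ be improper. If $\upsilon$ is Lipschitz near $(\bar x,\bar y)$, then there is $\alpha>0$ such that every objective with positive weight in some multiplier is $C^{1,\alpha}$ near $\bar y$.*

*Proof.* Improperness gives a unit vector $\bar u$ with $h_k'(0;\bar u)\le0$ for all $k$ and $h_0^\circ(0;\bar u)<0$. Apply Lemmas 3.3 and 4.3. □

The exponent in Theorem 4.1 is exact.

**Example 4.1.** Let $m=1$, $s=2$, $Y=\mathbb R$ and $0<\beta<1$. Write $y_+=\max\{y,0\}$, and set

$$h_1(y)=y^2+y_+^{1+\beta},\qquad h_2(y)=-y .$$

At $\bar x=0$, the point $\bar y=0$ is efficient and not sharp, with multiplier $(1,0)$.

Let $|x_2|<1$ and $w\in\Xi(x,y)\setminus\{y\}$. Then $w>y$, and only the first constraint can be active. If it is active, then $x_1=\sigma_1$ and

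$$h_1'(w)-x_1=\frac1r\int_y^w(t-y)h_1''(t)\,dt\ge r,\qquad x_1-h_1'(y)=\frac1r\int_y^w(w-t)h_1''(t)\,dt .$$

We claim that the second integral is at most $1/\beta$ times the first. The constant part of $h_1''$ contributes equally to both. The remaining part vanishes if $w\le0$. Otherwise it is supported on $[y_+,w]$, where it is proportional to

$$t^{\beta-1}=(t-y_+)^{\beta-1}(1-y_+/t)^{1-\beta}.$$

The last factor is nondecreasing, so the barycenter of this density is at least

$$y_++\frac{\beta}{1+\beta}(w-y_+)\ge y+\frac{\beta}{1+\beta}\,r .$$

This proves the claim. By Lemma 3.2, $\Xi$ has the Aubin property at the origin with every constant $\tau>1/\beta$. However, $h_1$ is not $C^{1,\alpha}$ near $0$ for any $\alpha>\beta$. Given $\tau>1$ and $\alpha\in(1/\tau,1]$, choose $\beta\in(1/\tau,\alpha)$. This shows that $1/\tau$ cannot be replaced by $\alpha$.

**Example 4.2.** The Aubin property can fail at every efficient point of a strongly convex $C^1$ problem. Let $\omega_0$ be bounded, continuous and nondecreasing on $\mathbb R$, with no Hölder bound at $0$. Let $(q_j)$ enumerate the rationals. For $s\le m$ and $Y=\mathbb R^m$, set

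$$h_k(y)=|y|^2+\int_0^{y_1}\sum_j2^{-j}\omega_0(t-q_j)\,dt,\qquad k=1,\dots,s .$$

These functions are not $C^{1,\alpha}$ on any open set, for any $\alpha>0$. No efficient point is sharp, because $s\le m$ gradients cannot positively span $\mathbb R^m$. By Theorem 4.1, the Aubin property fails at $(x,y,y)$ for every $(x,y)\in\operatorname{gph}\Phi$.

The subdifferential estimates in [7] also assume calmness of

$$\Psi_\Xi(v)=\{(x,y,w):w\in Y,\ f_k(x,w)-f_k(x,y)\le v_k,\ k=1,\dots,s\}.$$

Calmness at $(0,\bar x,\bar y,\bar w)$ means that, for small $v$, the points of $\Psi_\Xi(v)$ near $(\bar x,\bar y,\bar w)$ lie within $O(|v|)$ of $\operatorname{gph}\Xi$. Adding this assumption leaves only sharp points.

**Proposition 4.1.** *Let $\bar y\in\Phi(\bar x)$ and $\bar w\in S(\bar x,\bar y)$. If $\Xi$ has the Aubin property at $(\bar x,\bar y,\bar w)$, then $\bar w=\bar y$. If, in addition, $\Psi_\Xi$ is calm at $(0,\bar x,\bar y,\bar w)$, then $\bar y$ is sharp.*

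*Proof.* Recall that $\theta=\max_kh_k\ge0$ on $Y$. Let $w\in\Xi(0,0)\cap V$, and take $x_k=-tw$ with $t>0$. Every $z\in\Xi(x,0)$ satisfies $\theta(z)+t\langle w,z\rangle\le0$, so $|z-w|\ge|w|$. Letting $t\downarrow0$ in the Aubin property gives $w=0$. Thus $\bar w=0$, and $0$ is isolated in $\Xi(0,0)$.

For small $w\in Y$, calmness provides $(x',y',w')\in\operatorname{gph}\Xi$ within $O(\theta(w))$ of $(0,0,w)$. The Aubin property gives $|w'|=d(w',\Xi(0,0))=O(\theta(w))$. Hence $|w|=O(\theta(w))$. □

**Remark 4.1.** (1) The exception for sharp points is necessary. Take $Y=\mathbb R$ and $h_k(y)=|y|$. For small $x$, the set $\Xi(x,y)$ is an interval whose endpoints are locally Lipschitz functions of $(x,y)$.

(2) Theorems 4.1 and 4.2 and Proposition 4.1 also apply when $h_k$ and $Y$ depend on further upper-level variables. It suffices to hold those variables fixed.

## 5. LIPSCHITZ CONTINUITY AT ALL EFFICIENT POINTS

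Every point of $\operatorname{gph}\Phi$ solves (SVBOP) for suitable $F$ and $X$. We now ask for which lower-level problems $\upsilon$ is Lipschitz near all of them. In this section $m\ge2$, and $\mu(A)$ denotes the smallest eigenvalue of a symmetric matrix $A$.

**Definition 5.1.** A continuous function $h$ belongs to the class $\mathcal Q$ if $h\in W^{2,m}_{\rm loc}(\mathbb R^m)$ and, on each ball, there is $\kappa>0$ such that

$$1+\|\nabla^2h\|\le\kappa\,\mu(\nabla^2h)\quad\text{almost everywhere.} \tag{5.1}$$

Thus, on each ball, $h$ is strongly convex and $\nabla h$ is quasiconformal. The Hessian may be unbounded there, but its condition number may not. The next lemma localizes the round-section characterization of [13].

**Lemma 5.1.** *A continuous function $h$ belongs to $\mathcal Q$ if and only if it is $C^1$ and, on each ball, there is $K\ge1$ such that*

$$r+|\nabla h(w)-\nabla h(y)|\le Ka,\qquad a=\langle\nabla h(w),u\rangle-\frac{h(w)-h(y)}r, \tag{5.2}$$

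*for all distinct $y,w$ in that ball.*

*Proof.* Both inequalities are preserved by averaging translates. They therefore pass to mollifications $g$ of $h$, with the same constant on a slightly smaller ball.

Assume (5.2), and let $A=\nabla^2g(y)$. Letting $r\to0$ gives $1+|Au|\le\frac K2\langle Au,u\rangle$ for all unit $u$. In particular, $A$ is positive definite. Take $u=\sqrt{1-K^{-2}}\,e_-+K^{-1}e_+$, where $e_-,e_+$ are orthonormal eigenvectors for the smallest and largest eigenvalues. This gives $1+\|A\|\le K^2\mu(A)$. On a ball $B$ we obtain

$$\int_B\|\nabla^2g\|^m\le K^{2m}\int_B\det\nabla^2g=K^{2m}\operatorname{vol}\nabla g(B).$$

The right-hand side is bounded independently of the mollification. Hence $h\in W^{2,m}_{\rm loc}$, and (5.1) follows in the limit.

Conversely, fix a ball, and let $g$ satisfy (5.1) on the concentric ball of nine times its radius. Integration along chords gives

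$$r+|\nabla g(w)-\nabla g(y)|\le\kappa\langle\nabla g(w)-\nabla g(y),u\rangle. \tag{5.3}$$

For $y,w$ in the smaller ball, put

$$\phi(t)=g(w-tu)-g(w)+t\langle\nabla g(w),u\rangle .$$

Then $\phi(r)=ra$, with $a$ computed for $g$, and the right-hand side of (5.3) is $\kappa\phi'(r)$. Since $r\phi'(r)\le\phi(2r)$, it suffices to bound $\phi(2r)/\phi(r)$ in terms of $\kappa$.

Given $0<t\le2r$, choose $t^*\in(0,t)$ with $\phi'(t^*)=\phi(t)/t$, and put $z=w-t^*u$. The function $G=g-\langle\nabla g(z),\cdot\rangle$ has equal values at $w$ and $w-tu$. Suppose that $t^*>e^{\pi\kappa}(t-t^*)$, and consider the spiral

$$z+(t-t^*)e^{\kappa\vartheta}v(\vartheta),\qquad0\le\vartheta\le\pi,$$

where $v$ is a unit-speed half circle from $-u$ to $u$. By (5.3), $G$ is nondecreasing along this spiral and strictly increasing along rays from $z$. Hence $G(w-tu)<G(w)$, a contradiction.

It follows that $t^*\le(1-2\gamma)t$, where $2\gamma=(1+e^{\pi\kappa})^{-1}$. By convexity,

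$$\phi(t)\le t\phi'((1-2\gamma)t)\le\gamma^{-1}\phi((1-\gamma)t).$$

Iteration gives the required bound. Thus $g$ satisfies (5.2), with $K$ depending only on $\kappa$.

In the limit, $h$ is convex and satisfies (5.2) at its points of differentiability. The inequality extends to limits of gradients at $y$ and $w$. If $w\to y$ along a ray, convexity gives $a\to0$. All limits of gradients at $y$ therefore coincide, and $h$ is $C^1$. □

Call $g$ *supercoercive on* a closed set $M$ if $g(y)/|y|\to\infty$ as $|y|\to\infty$ in $M$. This is automatic if $M$ is compact. We need the following known fact; see [16] for a more general result.

**Lemma 5.2.** *Let $g$ be locally Lipschitz and supercoercive on a nonempty closed set $M$. If $g-\langle c,\cdot\rangle$ has a unique minimizer on $M$ for every $c$, then $M$ is convex and $g$ is strictly convex on $M$.*

*Proof.* Let $\tilde g$ be the convex hull of $g+\iota_M$. Take $z\in\operatorname{ri}\operatorname{conv}M$ and $c\in\partial\tilde g(z)$. By [14, Corollary 3.47], $(z,\tilde g(z))$ is a convex combination, with positive coefficients, of points $(z_i,g(z_i))$ with $z_i\in M$. Each $z_i$ minimizes $g-\langle c,\cdot\rangle$ on $M$, so all of them equal $z$. By closedness and continuity, $M$ and $g|_M$ are convex.

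Since $g$ is locally Lipschitz, $g+\iota_M$ has a subgradient at each point of $M$. If $g$ were affine on a segment, a subgradient at its midpoint would contradict uniqueness. □

**Theorem 5.1.** *Let $m,s\ge2$ and $\operatorname{aff}Y=\mathbb R^m$, and let each $h_k$ be supercoercive on $Y$. The following statements are equivalent.*

*(a) The restriction $\upsilon|_\Omega$ is Lipschitz near every point of $\operatorname{gph}\Phi$.*

*(b) The map $\Xi$ has the Aubin property at $(x,y,w)$ for all $(x,y)\in\operatorname{gph}\Phi$ and $w\in S(x,y)$.*

*(c) $Y=\mathbb R^m$ and $h_1,\dots,h_s\in\mathcal Q$.*

*In that case, $\Xi$ and $\upsilon$ are locally Lipschitz on the whole space.*

*Proof.* Assume (c). On each ball, (5.2) holds for all $h_\lambda$ with a common $K$. If $f_\lambda(x,w)=f_\lambda(x,y)$, then

$$a=\langle\nabla h_\lambda(w)-x_\lambda,u\rangle\le|\nabla h_\lambda(w)-x_\lambda| .$$

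Lemma 3.2, with $\tau=K+1$, gives the Aubin property at every point of $\operatorname{gph}\Xi$. In particular, (b) holds.

The map $\Xi$ has a closed graph, and it is locally bounded by supercoercivity. The Aubin property at all points of a nonempty set $\Xi(x,y)$ therefore makes $\Xi$ Lipschitz near $(x,y)$ in the Hausdorff metric [15, Theorem 1.42]. Then $\upsilon$ is Lipschitz there too. This proves that (b) implies (a), and it also proves the last assertion.

It remains to derive (c) from (a). By symmetry, we may concentrate on $h_1$.

*Step 1: convexity.* Suppose that $M_1=\operatorname{argmin}_Yf_1(x,\cdot)$ is not a singleton for some $x_1$. Define

$$M_k=\operatorname{argmin}_{M_{k-1}}f_k(x,\cdot),\qquad k=2,\dots,s.$$

These sets are nonempty and compact, and the points of $M_s$ are efficient. Choose $x_2,\dots,x_s$ to maximize the last index $j$ for which $M_j$ is not a singleton.

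If $j=s$, take any $y\in M_s$. If $j<s$, then Lemma 5.2 shows that $M_j$ is convex and $h_{j+1}$ is strictly convex on it. In this case, take $y\in\operatorname{ri}M_j$ at which the restrictions of $h_{j+1},\dots,h_s$ to $\operatorname{aff}M_j$ are differentiable. Replace $x_{j+1},\dots,x_s$ by their gradients at $y$, so that $M_{j+1}=\{y\}$.

In both cases $y\in\Phi(x)$, and for every $t>0$ there is $w\in M_j\setminus\{y\}$ with

$$f_k(x,w)-f_k(x,y)<tr\quad\text{for all }k .$$

For $\rho\ge0$, put $x^\rho=(x_1-\rho u,\ x_2+tu,\dots,x_s+tu)$. At $x^0$, the point $w$ dominates $y$, so $\psi(x^0,y)>0$.

For $\rho>0$, take $z^\rho\in S(x^\rho,y)$. Since $y\in M_1$, the first constraint gives $\langle u,z^\rho-y\rangle\le0$. The points $z^\rho$ remain bounded as $\rho\downarrow0$. Each cluster point $z$ satisfies $f_1(x,z)\le f_1(x,y)$ and

$$f_k(x,z)-f_k(x,y)\le t\langle u,z-y\rangle\le0,\qquad k\ge2 .$$

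Since $y\in\Phi(x)$, all these inequalities are equalities. Thus $\psi(x^\rho,y)\to0$, and $\psi|_\Omega$ is discontinuous at $(x^0,y)$. As $t$ is arbitrarily small, this contradicts (a).

By Lemma 5.2 and symmetry, $Y$ is convex and every $h_k$ is strictly convex on $Y$. In particular, $\operatorname{int}Y\ne\emptyset$.

*Step 2: the chord inequality.* Put $\varphi=h_1+\iota_Y$, and fix $\bar y\in Y$ and $\bar x_1\in\partial\varphi(\bar y)$. Since $\bar y$ is the unique minimizer of the first objective, it is efficient for every choice of the other prices.

Given a unit vector $\bar u$, take $\bar x_k=R\bar u$ for $k\ge2$, with $R$ large. After the normalization of Section 3, we have $h_0^\circ(0;\bar u)<0$. Also, $\sigma_k<0$ for $k\ge2$ on all nearby chords with direction near $\bar u$. Apply Lemma 3.3 with $\lambda=e_1$, and cover the sphere by finitely many of the resulting sets of directions.

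In the original variables, $\sigma_1-\langle\bar x_1,u\rangle=\langle\xi-\bar x_1,u\rangle-a$ and $a\ge0$. We thus obtain $\varepsilon,K>0$ such that

$$r+|\eta-\xi|\le Ka \tag{5.4}$$

whenever $y\in\operatorname{int}Y$ and $w\in Y$ are distinct points within $\varepsilon$ of $\bar y$, and

$$\eta\in\partial\varphi(y),\qquad\xi\in\partial\varphi(w),\qquad|\xi-\bar x_1|<\varepsilon,\qquad a<\varepsilon .$$

*Step 3: absence of kinks and of a boundary.* Fix $\bar y\in Y$ and a limit $\bar\eta$ of gradients $\nabla h_1(y_i)$, where $y_i\in\operatorname{int}Y$ and $y_i\to\bar y$. The closed set $\partial\varphi(\bar y)$ contains $\bar\eta$ and is not all of $\mathbb R^m$. Let $\bar x_1$ be any of its boundary points.

Take $\xi_j\to\bar x_1$ outside $\partial\varphi(\bar y)$, and let $w_j$ minimize $\varphi-\langle\xi_j,\cdot\rangle$. Then $w_j\ne\bar y$ and $w_j\to\bar y$. For the chord from $\bar y$ to $w_j$, the subgradient inequalities give

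$$0\le a_j\le|\xi_j-\bar x_1|\to0 .$$

For large $j$, apply (5.4) to $(y_i,w_j)$ and let $i\to\infty$. This yields $|\bar\eta-\xi_j|\le Ka_j$, so $\bar x_1=\bar\eta$.

Thus $\partial\varphi(\bar y)$ has only one boundary point. Since $\mathbb R^m\setminus\{\bar\eta\}$ is connected, it follows that $\partial\varphi(\bar y)=\{\bar\eta\}$. At a boundary point of $Y$, this subdifferential would be unbounded. Hence $Y=\mathbb R^m$ and $h_1\in C^1$.

The side conditions of (5.4) now hold for all chords sufficiently close to any given point. By compactness, (5.2) holds for all short chords in a given closed ball. On the remaining chords, $a$ has a positive lower bound by strict convexity and compactness, so (5.2) holds with a larger constant. Lemma 5.1 gives $h_1\in\mathcal Q$. □

**Example 5.1.** Let $m,s\ge2$.

- If $Y$ is compact and $\operatorname{aff}Y=\mathbb R^m$, then (a) fails for every choice of locally Lipschitz objectives.
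- If $Y=\mathbb R^m$ and $h_k(y)=|y|^p$ with $1<p<2$, then (a) holds. Indeed, the Hessian has eigenvalues $p|y|^{p-2}$ and $p(p-1)|y|^{p-2}$, which lie in $L^m_{\rm loc}$.
- If $Y=\mathbb R^m$ and $h_k(y)=|y|^2+\chi(y_1)$, where $\chi$ is a second primitive of $\log(1+1/|t|)$, then (a) fails, because the condition number of the Hessian is not locally bounded. These objectives are strongly convex and locally $C^{1,\alpha}$ for every $\alpha<1$.

Thus, even among strongly convex unconstrained problems, no class $C^{1,\alpha}$ with $0<\alpha<1$ is either necessary or sufficient for (a).

## 6. CONCLUSION

When the leader prices each objective separately, Lipschitz stability of the Charnes–Cooper scalarization is itself a smoothness assumption. At interior efficient points that are not sharp, an Aubin constant $\tau>1$ forces the weighted objectives of a Clarke regular problem to be $C^{1,1/\tau}$, and the exponent is optimal. Under the assumptions of Theorem 5.1, stability at all efficient points holds precisely for unconstrained problems with objectives in $\mathcal Q$. Optimality conditions covering all non-smooth problems of this form must therefore allow a non-Lipschitz value function. A pointwise characterization at sharp points, and at boundary points of $Y$, is not obtained here.
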